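# Asynchronous Multi-Agent Bandits: Tight Communication Bounds for Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative bandits with $K$ arms and $M$ agents whose active rounds over a horizon $T$ are adversarial and unknown. Wang et al. (2025) obtain order-optimal regret with $O(KM\log\Delta_2^{-1}+KM^3)$ messages, where $\Delta_2$ is the smallest reward gap. With a second algorithm they obtain the Lai–Robbins constant using $O(K^2M\Delta_2^{-2}+M^3)$ messages. We give one algorithm that has order-optimal finite-time regret, attains the Lai–Robbins constant, and sends
$$O\Big(M\min\Big\{K,\ 1+\frac{\log\Delta_2^{-1}}{\log\log T}\Big\}\Big)$$
messages in expectation. On every fixed instance its cost is at most $M-1+o(1)$ as $T\to\infty$, which is a single broadcast. We also prove a lower bound that matches the displayed rate when $(K\log T)^5\le M\le(\log T)^{O(1)}$. It shows that the best guarantee free of the gaps and the horizon is $\Theta(KM)$, and that asynchronous agents can need more communication than synchronous ones by an unbounded factor.

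**Key Words and Phrases:** Multi-Agent Bandits, Asynchronous Agents, Communication Lower Bounds

## 1 INTRODUCTION

In a multi-agent multi-armed bandit (MA2B), $M$ agents pull the same $K$ arms and exchange messages so that they do not all pay for the same exploration. Agents such as hospitals waiting for patients, or servers waiting for requests, cannot choose when to act. The asynchronous model (AMA2B) of Chen et al. [2] and Wang et al. [1] captures this by letting an adversary decide which agents are active in each time slot.

Wang et al. [1] give two algorithms for AMA2B whose communication does not grow with the horizon. One has the better communication bound and the other has the better regret constant. Both communication bounds diverge as the smallest gap tends to zero. The only lower bound they can compare with is $\Omega(M)$, inherited from the synchronous model, and they leave stronger lower bounds open. This paper addresses the resulting question:

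*How many messages do asynchronous agents need for optimal regret, and is this more than synchronous agents need?*

### 1.1 Overview of Technical Challenges

The factor $\log\Delta_2^{-1}$ in [1] comes from communicating whenever a confidence radius shrinks by a constant factor. To remove it, agents must stay almost silent while the remaining arms look alike, yet react soon after the pooled data separate them. The evidence may sit with one agent, or it may be spread so thinly that no agent can see it. No agent knows which case holds.

The Lai–Robbins constant raises a different difficulty: almost no exploration may be duplicated, although any designated explorer may become inactive.

For a lower bound, counting rounds is not enough, because a round may involve few agents. Moreover, inactive agents can send messages, and silence carries information.

### 1.2 Contributions

**First**, we propose `SE-CV`, which combines successive elimination with censored voting (§3). It has order-optimal finite-time regret and the communication bound in the abstract, for all parameters and all schedules (Theorem 4).

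**Second**, we add an initial stage in which a leader volunteers without being elected (§4). The combined algorithm keeps both bounds, attains the Lai–Robbins constant, and asymptotically uses one broadcast (Theorem 5).

**Third**, we prove that order-optimal finite-time regret requires $\Omega(M\min\{K,\log\Delta_2^{-1}/\log M\})$ messages when $M\ge(K\log T)^5$ and $T^{-1/2}\le\Delta_2\le M^{-5}$ (§5). A synchronous algorithm beats this bound, so asynchrony has a real cost.

**Table 1.** Algorithms for AMA2B. The first row is as reported in [1].

| Algorithm | Lai–Robbins constant | Expected messages |
|---|---|---|
| `SE-ODC` [2] | no | $O(KM^2\Delta_2^{-2}\log T)$ |
| `SE-AAC-ODC` [1, Thm. 2] | no | $O(KM\log\Delta_2^{-1}+KM^3)$ |
| `LF-Relay` [1, Thm. 7] | yes | $O(K^2M\Delta_2^{-2}+M^3)$ |
| Theorem 5, all parameters | yes | $O(M\min\{K,1+\log\Delta_2^{-1}/\log\log T\})$ |
| Theorem 5, fixed instance, $T\to\infty$ | yes | at most $M-1+o(1)$ |

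Like Algorithms 1 and 4 of [1], our algorithms take $T$ as an input. One arbitrary agent tallies reports, and a message holds up to $O(K)$ numbers. Our constants are very large, and the lower-order regret term in Theorem 5 is larger than that of `LF-Relay`. We make no claim about practical performance.

### 1.3 Related Works

For synchronous agents, Yang et al. [3] and P.-A. Wang et al. [4] obtain logarithmic regret with $O(KM\log\Delta_2^{-1})$ and $O(K^2M\Delta_2^{-2})$ messages, respectively. Y. Wang et al. [5] obtain near-minimax regret with communication $O(M\log(MK))$ and prove the $\Omega(M)$ lower bound. For batched linear bandits, Ren et al. [6] use $O(\log\Delta_2^{-1})$ batches in expectation, and three asymptotically.

Lower bounds on the number of *rounds* are known for regret minimization [7, 8] and pure exploration [9, 10]. We borrow their use of geometrically decreasing gaps. Those bounds do not force $M$ messages per round: they already hold for two arms, where Theorem 4 gives $O(M)$ messages in total.

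Several of our ingredients are adapted from earlier work:

- successive elimination [11];
- sizing a confirmatory experiment from a cheap pilot [12, 13];
- selecting a good arm in few rounds [14];
- batch reports for distributed threshold counting [15];
- transmitting only informative observations [16];
- avoiding collisions through rare random attempts [17].

The main new arguments are the analysis of the voting rule under arbitrary schedules and the coupling in §5.

## 2 MODEL

We use the model of [1]. There are $K\ge2$ Bernoulli arms with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. The agents know neither the means nor their order. Let $\Delta_k=\mu_1-\mu_k$ and $H=\sum_{k>1}1/\Delta_k$.

There are $M\ge2$ agents. A *schedule*, fixed in advance and unknown, specifies a nonempty set of active agents for each slot $t\le T$. Each active agent pulls one arm and receives an independent reward. After the pulls of a slot, all agents, active or not, may take part in a bounded number of reliable message exchanges. An agent knows $K,M,T$ and the slot number. It observes only its own activations, its own rewards, and the messages it receives.

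**Objective.** The regret $R(T)$ is the expected sum of the gaps of all pulled arms. The communication cost $C(T)$ is the expected number of point-to-point messages, so a broadcast costs $M-1$. This is the accounting used in the proofs of [1]. The definition displayed there charges a sender once per slot. Our upper bounds hold under both conventions, and our lower bound concerns point-to-point messages.

**Notation and standard facts.** Put $L=\max\{L_0,\log(KMT)\}$, where $L_0$ is a sufficiently large universal constant. We use inequalities that hold for all large $L$ without comment. All $O(\cdot)$ constants are universal. We write $\mathrm{kl}$ for the Bernoulli relative entropy. Besides Hoeffding's and Pinsker's inequalities, we use three facts from [18].

- *Chernoff.* The mean of $n$ Bernoulli$(\mu)$ samples is at most $x\le\mu$ with probability at most $e^{-n\,\mathrm{kl}(x,\mu)}$.
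- *Ville.* A nonnegative martingale started at $1$ ever reaches $z$ with probability at most $1/z$.
- *Chain rule.* For instances $\mu,\mu'$, the relative entropy between the histories up to a bounded stopping time is $\sum_k\mathbb E_\mu[\text{pulls of }k]\,\mathrm{kl}(\mu_k,\mu'_k)$.

## 3 SHARED-EXPLORATION ALGORITHM FOR AMA2B

In this section all agents explore by the same rule. One of them, the *bookkeeper*, also tallies reports and announces each step.

**Design challenges and key ideas.** Eliminating an arm with gap $\Delta$ takes about $L/\Delta^2$ samples, but estimating $\Delta$ roughly takes only about $1/\Delta^2$. We use this slack of $L$ in two ways. First, sample sizes grow by a factor of at least $\sqrt L$ per phase, and a pilot estimate decides how long each elimination test should be. Second, between phases an agent reports on an arm for only about a $1/L$ fraction of its blocks of samples, as long as the arms look alike. These reports suffice to skip scales at which there is nothing to eliminate.

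### 3.1 SE-CV: A Shared-Exploration Bandit Algorithm

Let $r=\sqrt L$, $g=\lceil\log_2L\rceil$ and $B=2^{22}$. The set of candidate arms is $\mathcal A$.

#### 3.1.1 Packet collection policy

To *collect* with quotas $q_k\ge M$ on a set of arms, the bookkeeper announces the quotas. A *packet* consists of $\lceil q_k/M\rceil$ pulls of each arm $k$ in the set. Each agent plays packets one after another and reports the reward sums of every packet it completes. The call stops at the end of the slot in which the $M$th report arrives. The first $M$ reports are used, with ties broken by agent index.

Given the past, the schedule determines which packets are used. The call therefore returns, for each arm, the mean of at least $q_k$ fresh independent samples. At most $2M-1$ packets are started. Hence arm $k$ is pulled at most $4q_k$ times, and at most $3M$ messages are sent.

#### 3.1.2 Censored voting (CV) policy

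A *watch* begins when the bookkeeper announces $\mathcal A$ and an arbitrary pivot arm $o\in\mathcal A$. Each agent then plays *sweeps*, each consisting of one pull of every candidate. For $k\ne o$, a sweep with rewards $X_k,X_o$ yields the sign $Y_k=X_k-X_o$, replaced by a fresh fair sign if the difference is zero. Thus $\mathbb EY_k=\mu_k-\mu_o$.

Each agent groups its sweeps into *blocks*. A block of *width* $w$ consists of $g$ runs of $w$ sweeps, and its *length* is $gw$. An agent that has completed $h$ blocks, counted over all watches so far, uses width $3^{\lfloor h/B\rfloor}$ for its next block.

The block's *vote* on arm $k$ is $s\in\{-1,+1\}$ if the majority of $Y_k$ equals $s$ in all $g$ runs, and is $0$ otherwise. If some vote is nonzero, the agent sends the width and all its votes in one message. Otherwise it sends nothing.

For each candidate $k\ne o$, each $\sigma\in\{-1,+1\}$ and each $d\in\{2^{-j}:0\le j\le\lceil L\rceil\}$, the bookkeeper maintains
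$$\Lambda_{k,\sigma,d}=\prod\big(1+\sigma s\,u(w,d)\big),\qquad u(w,d)=\tfrac1{16}\min\{1,gd\sqrt w\}.$$
The product runs over the blocks completed in this watch, with $w$ the block's width and $s$ its vote on $k$. Unreported blocks contribute a factor of $1$.

The watch stops at the end of the first slot in which some $\Lambda_{k,\sigma,d}\ge L^3$, or at least $M$ vote messages have arrived during the watch. Unfinished blocks are dropped. The bookkeeper polls the agents to learn the total number $N$ of sweeps completed in the watch. A watch costs at most $5M$ messages.

#### 3.1.3 Successive elimination (SE) arm pull policy

**Algorithm 1: `SE-CV`.** Start with all arms in $\mathcal A$ and $n=M$. Repeat the following *phase*.

1. *Select.* Let $b=\min\{|\mathcal A|,\lceil L\rceil\}$, and split $\mathcal A$ into groups with sizes in $[b,2b)$. Collect with quota $n$ on $\mathcal A$, and call the empirically best arm of each group its winner. Collect with quota $bn$ on the winners, and let $a$ be the empirically best winner.
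2. *Estimate.* Collect with quota $n$ on $\mathcal A$, obtaining means $\hat\mu_k$. Set $\hat\Delta_k=\hat\mu_a-\hat\mu_k$.
3. *Confirm.* Set $q_a=n+300Ln/r$. For $k\ne a$, set $q_k=n+300L/\hat\Delta_k^2$ if $\hat\Delta_k\ge\sqrt{r/n}$, and $q_k=n$ otherwise. Collect with these quotas, obtaining means $\tilde\mu_k$. With $\rho_k=\sqrt{2L/q_k}$, remove every $k$ for which
$$\tilde\mu_k+\rho_k<\max_{k'\in\mathcal A}(\tilde\mu_{k'}-\rho_{k'}).\tag{1}$$
4. *Commit or watch.* If one arm remains, announce it, and all agents play it until slot $T$. Otherwise run a watch and set $n\leftarrow\max\{rn,N\}$.

### 3.2 Theoretical Analysis of SE-CV

If slot $T$ falls inside Steps 1–3, the analysis lets those steps finish with all agents active. This only adds regret and messages. A watch is cut off at slot $T$, and is empty if it would begin later. We update $n$ in these cases too, but start no further phase.

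Phase $i$ has $n\ge Mr^{i-1}$ and so lasts at least $r^{i-1}$ slots. There are therefore at most $2+L/\log r\le L$ phases.

Call a phase *valid* if $|\tilde\mu_k-\mu_k|\le\rho_k$ for all its candidates. Define $\phi_k(n)=\min\{\sqrt n,1/\Delta_k\}$. The next three lemmas are proved in Appendix A.

**Lemma 1 (One phase).** *Condition on the history at the start of a phase with $1\in\mathcal A$.*

*(a) The phase is invalid with probability at most $2Ke^{-4L}$. A valid phase keeps arm 1 and removes every $k$ with $n\Delta_k^2>32L$.*

*(b) Steps 1–3 have expected regret $O\big(\sum_{k\in\mathcal A\setminus\{1\}}(n\Delta_k+L\phi_k(n))\big)$.*

*(c) Each $k\in\mathcal A\setminus\{1\}$ satisfies $rn\Delta_k\,\mathbb P(\text{the phase is valid and keeps }k)\le8L\phi_k(n)$.*

For a watch with $1\in\mathcal A$, let $\delta=\max_{k\in\mathcal A}|\mu_k-\mu_o|$. Then
$$\tfrac12\max_{k\in\mathcal A}\Delta_k\le\delta\le\max_{k\in\mathcal A}\Delta_k.\tag{2}$$
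Call such a watch *premature* if the bookkeeper stops it with $N\le L^{-4}\delta^{-2}$.

**Lemma 2 (Watches are rarely late).** *Condition on the history at the start of a watch with $1\in\mathcal A$, and let $U=B(L/\delta^2+rn)$. Then $\mathbb E(N-U)^+\le U/L$.*

**Lemma 3 (Watches are rarely early).** *If $K\le L$, the expected number of premature watches is $O(K)$.*

**Theorem 4.** *For all $K,M,T$, every instance and every schedule, Algorithm 1 satisfies*
$$R(T)=O\Big(\sum_{k>1}\frac{\log(KMT)}{\Delta_k}+M\sum_{k>1}\Delta_k\Big),\tag{3}$$
$$C(T)=O\Big(M\min\Big\{K,\ 1+\frac{\log\Delta_2^{-1}}{\log L}\Big\}\Big).\tag{4}$$

**Regret discussion.** Algorithm 1 meets the bound $O(H\log T+KM^2)$ of [1, Theorem 2]. If $T\ge\max\{K,M\}$, this follows from (3). Otherwise $R(T)\le MT\le KM^2$.

**Communication discussion.** The bound in [1, Theorem 2] multiplies $K$ by $\log\Delta_2^{-1}$. Bound (4) takes their minimum, divides the second by $\log L\ge\log\log T$, and has no $KM^3$ term.

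**Proof idea.** Every phase costs $O(M)$ messages. The growth of $n$ gives the second term in (4). For the first term, a watch that is not premature brings $n$ within a constant number of phases of the next elimination.

#### 3.2.1 Detailed Proof of Theorem 4

Let $n_i$ be the value of $n$ in phase $i$, and let $N_i,U_i$ belong to its watch.

**Step 1. Bound the probability of an invalid phase.** Let $\mathcal G$ be the event that all phases are valid. By Lemma 1(a), $\mathbb P(\mathcal G^c)\le2KLe^{-4L}\le e^{-2L}$. Since $MT\le e^L$, all pulls after Step 3 of the first invalid phase contribute at most $1$ to $R(T)$.

**Step 2. Bound the regret.** Fix $k>1$. Let $I_i$ indicate that phase $i$ starts with $k$ as a candidate and that all earlier phases were valid. Let $I'_i$ indicate that, in addition, phase $i$ is valid and keeps $k$. Then $I_{i+1}\le I'_i\le I_i$. On every sample path,
$$\sum_iI_i\,\phi_k(n_i)=O(1/\Delta_k).\tag{5}$$
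Indeed, the terms with $n_i\Delta_k^2\le1$ grow geometrically and are at most $1/\Delta_k$. At most three phases have $1<n_i\Delta_k^2\le32L$, because $r^3>32L$. By Lemma 1(a), at most one later phase has $I_i=1$.

Watch $i$ pulls a candidate at most $N_i+M\le2n_{i+1}$ times. Put $S_k=\sum_iI'_in_{i+1}$, so that $\sum_iI_in_i\le M+S_k$. Lemma 1(b) and (5) give
$$R(T)\le1+O\Big(\sum_{k>1}\big(L/\Delta_k+M\Delta_k+\Delta_k\mathbb ES_k\big)\Big).\tag{6}$$

By geometric growth, $S_k$ is at most twice its largest term. When $I'_i=1$, we have $n_{i+1}\le U_i+(N_i-U_i)^+$, and (2) gives $U_i\le4BL/\Delta_k^2+Brn_i$. Hence
$$\frac{S_k}2\le\frac{4BL}{\Delta_k^2}+\sum_iI'_i\big(Brn_i+(N_i-U_i)^+\big).$$
The indicator $I'_i$ is determined when watch $i$ starts, and there are at most $L$ watches. Lemma 2 therefore yields
$$\frac{\mathbb ES_k}2\le\frac{8BL}{\Delta_k^2}+2B\sum_i\mathbb E[I'_i\,rn_i].$$
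By Lemma 1(c) and (5), the last sum is at most $(8L/\Delta_k)\,\mathbb E\sum_iI_i\phi_k(n_i)=O(L/\Delta_k^2)$. Substituting in (6) proves (3).

**Step 3. Bound the communication.** It suffices to bound the expected number of phases. The event $\mathcal G^c$ contributes at most $Le^{-2L}\le1$. On $\mathcal G$, the algorithm commits no later than the first phase with $n>32L/\Delta_2^2$. It thus uses $O(1+\log\Delta_2^{-1}/\log L)$ phases.

It remains to prove the bound $O(K)$. This is immediate if $K>L$, so let $K\le L$. On $\mathcal G$, charge each phase that follows a non-premature watch to its worst candidate $k$. By (2), that phase has $n\Delta_k^2>L^{-4}$. Only $O(1)$ phases have $L^{-4}<n\Delta_k^2\le32L$, and $k$ is a candidate in at most one later phase. So each arm is charged $O(1)$ times. Every uncharged phase except the first follows a premature watch, and Lemma 3 completes the proof. ∎

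## 4 LEADER-COORDINATED ALGORITHM FOR AMA2B

Algorithm 1 discards unfinished packets and loses a constant factor in regret. To attain the exact constant, we let a single agent do almost all of the exploration.

### 4.1 LF-Volunteer: A Leader-Follower Scheme

An adversary can make any fixed agent a poor leader. However, most active rounds are followed soon by many more active rounds of the same agent. An agent that volunteers at a random active round is therefore likely to finish a test quickly. If volunteering is rare enough, it finishes before anyone else starts.

Let $\xi=L^{-0.1}$, $n_0=\lceil L^{0.9}\rceil$, $p=L^{-1.49}$ and $\tau=\lceil L^{1.5}\rceil$. The scheme is used when
$$\max\{K,M\}\le L^{0.01}\quad\text{and}\quad\tau\le T.\tag{7}$$

**Algorithm 2: `LF-Volunteer`.** If (7) fails, run Algorithm 1. Otherwise each agent privately *marks* each of its active rounds with probability $p$, independently, and proceeds as follows.

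1. *Warm up.* Pull each arm $n_0$ times. Let $\hat\mu_k$ be the resulting means and $a$ the empirically best arm. The agent is *eligible* if $\hat\mu_a-\hat\mu_k\ge8\xi$ for all $k\ne a$. From now on, play $a$ by default.
2. *Test.* At its first marked round after the warm-up, an eligible agent starts its only test. It pulls $a$ for $\lceil L/\xi^2\rceil$ rounds and each $k\ne a$ for $\lceil L/\mathrm{kl}(\hat\mu_k+\xi,\hat\mu_a-2\xi)\rceil$ rounds. The test passes if the fresh mean of $a$ is at least $\hat\mu_a-\xi$ and the fresh mean of every $k\ne a$ is at most $\hat\mu_k+\xi$.
3. *Announce.* If the test passes, broadcast $a$. All agents then play that arm until slot $T$. Simultaneous announcements are resolved by agent index.
4. *Fall back.* If nothing is announced by the end of slot $\tau$, all agents abandon Steps 1–3 and start Algorithm 1 with the same $L$.

### 4.2 Theoretical Analysis of LF-Volunteer

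**Theorem 5.** *Algorithm 2 satisfies (3) and (4) for all $K,M,T$, every instance and every schedule. If (7) holds and $\Delta_2\ge9\xi$, then also*
$$R(T)\le\sum_{k>1}\frac{\Delta_kL}{\mathrm{kl}(\mu_k+2\xi,\mu_1-3\xi)}+O(L^{0.92}H),\qquad C(T)\le M-1+O(L^{-0.09}).$$
*In particular, for fixed $K,M,\mu$ and uniformly over schedules,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k>1}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)},\qquad\limsup_{T\to\infty}C(T)\le M-1.$$

The proof is in Appendix B.

**Regret optimality discussion.** The limiting constant is the Lai–Robbins lower bound [19], which also applies to AMA2B [1, §3.2]. So there is no need to choose between the sharper constant of `LF-Relay` and the smaller communication of `SE-AAC-ODC`.

## 5 COMMUNICATION LOWER BOUNDS FOR AMA2B

The next theorem allows shared randomness, messages of any size, and signaling by silence.

**Theorem 6.** *There is a universal $M_0$ with the following property. Let $M\ge M_0$ and $T^{-1/2}\le\Delta\le M^{-5}$. Suppose an algorithm satisfies*
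$$R(T)\le M^{1/4}/\Delta_2+M^3\tag{8}$$
*on every instance and schedule. Then some instance with $\Delta_2\ge\Delta$ and some schedule have*
$$C(T)\ge\frac M{120}\min\Big\{K,\ \frac{\log\Delta^{-1}}{\log M}\Big\}.$$

Call an algorithm *efficient* if $R(T)\le c(H\log T+KM^2)$ on every instance and schedule. Here $c$ is any fixed constant large enough to include Algorithms 1 and 2.

**Corollary 7.** *Let $M$ be sufficiently large in terms of $c$.*

*(a) Suppose $(K\log T)^5\le M\le(\log T)^\kappa$ for a fixed $\kappa$, and $T^{-1/2}\le\Delta\le M^{-5}$. Among efficient algorithms, the least worst-case cost over schedules and instances with $\Delta_2\ge\Delta$ is*
$$\Theta_\kappa\big(M\min\{K,\ \log\Delta^{-1}/\log\log T\}\big).$$

*(b) Suppose $M\ge K^{11}$. Among efficient algorithms, the least worst-case cost over all horizons, instances and schedules is $\Theta(KM)$.*

*Proof.* The upper bounds are (4). Efficiency implies (8) when $M\ge(K\log T)^5$ is large, so Theorem 6 gives (a). For (b), take $T=M^{2K+10}$ and $\Delta=T^{-1/2}$. Then $(K\log T)^5\le(7K^2\log M)^5\le M$, and Theorem 6 gives $KM/120$. ∎

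The next result, proved in Appendix C, shows that the lower bound depends on asynchrony.

**Proposition 8.** *Suppose $K\le L\le M$ and all agents are known to be active in every slot. Then regret $O(LH+KM)$ is achievable with $O(ML^{2/3})$ expected messages on every instance.*

**Comparison of the two models.** Take $K=\lfloor\log T\rfloor$ and $M=\lceil\log T\rceil^{10}$. Synchronous agents achieve order-optimal regret with $O(M\log^{2/3}T)$ messages. By Corollary 7(a) with $\Delta=T^{-1/2}$, asynchronous agents need $\Omega(M\log T/\log\log T)$.

**Proof sketch for Theorem 6.** We devote one epoch to each of several arms. If all agents are active in the epoch, they must almost stop pulling that arm. If only one is active, it must keep pulling the arm. An agent can tell these cases apart only through messages, and we show that this costs $\Omega(M)$ messages in one case or the other.

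### 5.1 Detailed Proof of Theorem 6

Here $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in everything else. Set
$$J=\min\{K-1,\lfloor\log_M\Delta^{-1}\rfloor-4\},\qquad\epsilon_j=M^{-j-3},\qquad t_j=\lceil M^{0.3}\epsilon_j^{-2}\rceil.$$
Then $J\ge\frac16\min\{K,\log_M\Delta^{-1}\}$ and $\epsilon_J\ge M\Delta$.

The instance $\nu$ has one arm of mean $1/2$ and arms $k_1,\dots,k_J$ of means $1/2-\epsilon_j$. All other arms have mean $1/4$. Every mean used below lies in $[1/4,3/4]$, where $\mathrm{kl}(x,y)\le6(x-y)^2$.

The horizon begins with $J$ consecutive epochs, and epoch $j$ has $t_j$ slots. They fit because $\sum_{i\le j}t_i\le4M^{0.3}\epsilon_j^{-2}\le T$ for $j\le J$. An epoch has either the pattern *all*, in which every agent is active throughout, or a pattern *solo-$m$*, in which only agent $m$ is active. Everyone is active after epoch $J$.

Fix $j$ and the patterns of the earlier epochs. Later patterns do not affect epoch $j$, so fix them arbitrarily. Write $\epsilon=\epsilon_j$ and $h=\lceil M^{-0.02}\epsilon^{-2}\rceil$. Let $Q_m$ count agent $m$'s pulls of $k_j$ in epoch $j$.

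**Step 1. When all agents are active, most of them avoid $k_j$.** Obtain $\nu^-$ from $\nu$ by giving $k_{j+1},\dots,k_J$ the mean $1/2-M^{-0.7}\epsilon$. Its smallest gap is at least $M^{-0.7}\epsilon$. By (8), its regret is at most $2M^{0.95}/\epsilon$. Hence $\sum_m\mathbb E_{\nu^-}Q_m\le2M^{0.95}\epsilon^{-2}$, and the average over $m$ of $\mathbb P_{\nu^-}(Q_m\ge h)$ is at most $2M^{-0.03}$.

At most $4M^{1.3}\epsilon^{-2}$ pulls occur through epoch $j$, and the means of $\nu$ and $\nu^-$ differ by at most $M^{-0.7}\epsilon$. The histories thus have relative entropy $O(M^{-0.1})$. By Pinsker's inequality,
$$\frac1M\sum_m\mathbb P^{\rm all}_\nu(Q_m\ge h)=o(1).\tag{9}$$

**Step 2. A lone agent pulls $k_j$.** Obtain $\nu^+$ from $\nu$ by giving $k_j$ the mean $1/2+\epsilon$. By (8), its regret is at most $2M^{1/4}/\epsilon$. Under solo-$m$, the event $Q_m<h$ entails regret at least $t_j\epsilon/2\ge M^{0.3}/(2\epsilon)$. It therefore has probability at most $4M^{-0.05}$ under $\nu^+$.

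Stop the history at the $h$th pull of $k_j$ in epoch $j$, or at the end of the epoch if that comes first. The stopped history determines whether $Q_m<h$. It contains at most $h+4M^{-0.7}\epsilon^{-2}$ pulls of $k_j$, so its relative entropy between $\nu$ and $\nu^+$ is $O(M^{-0.02})$. Thus, for every $m$,
$$\mathbb P^{\text{solo-}m}_\nu(Q_m<h)=o(1).\tag{10}$$

**Step 3. Couple the patterns.** Run epoch $j$ on $\nu$ under every pattern, using the same earlier history, the same random seeds, and the same table of rewards for each agent and arm. Also consider an *idle* run in which nobody is active. It serves only as a comparison, and an agent whose rule is undefined there stays silent. Split each exchange into steps, one per ordered pair of agents, so that messages are sent one at a time. A message *touches* its sender and its receiver.

Call agent $m$ *exposed* if all of the following hold during the epoch:

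- no message touches $m$ in the all run;
- $Q_m<h$ in the all run;
- $Q_m\ge h$ in the solo-$m$ run.

Let $X$ count the exposed agents. Let $Z_{\rm all}$ and $Z_m$ count the epoch's messages in the all run and the solo-$m$ run. By (9) and (10),
$$\mathbb EX\ge(1-o(1))M-2\,\mathbb EZ_{\rm all}.\tag{11}$$

Let $m$ be exposed. Until it receives a message in the solo-$m$ run, it has the same view as in the all run, and so it sends nothing. Its pulls differ between the two runs, so it must receive a message in the solo-$m$ run.

Now compare the solo-$m$ run with the idle run. We claim that, before the first message touching $m$ in the idle run, the two runs contain the same messages. This follows by induction over the steps. If the messages have agreed so far, the agents other than $m$ have the same views in both runs and act alike. Agent $m$ has received nothing, so it is silent in the solo-$m$ run, as it is in the idle run.

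Since $m$ receives a message in the solo-$m$ run, some idle message touches $m$. Suppose the first one is the $s$th idle message. The solo-$m$ run contains the $s-1$ earlier messages and also a message to $m$, so $Z_m\ge s$.

Order the exposed agents by when they are first touched in the idle run. A message touches two agents, so the $l$th agent has $s\ge l/2$. Summing gives
$$\sum_mZ_m\ge X^2/4.\tag{12}$$

**Step 4. Sum over the epochs.** If $\mathbb EZ_{\rm all}\le M/8$, then (11) gives $\mathbb EX\ge0.7M$. By (12) and Jensen's inequality, $\frac1M\sum_m\mathbb EZ_m\ge0.12M$. So in either case some pattern for epoch $j$ costs at least $M/20$ messages in expectation. Choosing such a pattern for $j=1,\dots,J$ in turn gives a fixed schedule with $C(T)\ge MJ/20$. ∎

## 6 CONCLUSION AND FUTURE DIRECTIONS

The communication needed in AMA2B depends on the kind of regret guarantee. One broadcast suffices asymptotically for the optimal constant on each fixed instance. Order-optimal finite-time regret on all instances needs $\Theta(KM)$ messages in the worst case when there are many agents. Algorithm 2 achieves both guarantees.

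Three questions remain open. Our bounds are matched only in the ranges of Corollary 7; for larger $M$, the denominators $\log M$ and $\log\log T$ differ. We do not show that the asymptotic count $M-1$ is the smallest possible. Finally, our algorithms do not cover an unknown horizon.

## REFERENCES

[1] X. Wang, Y.-Z. J. Chen, X. Liu, L. Yang, M. Hajiesmaili, D. Towsley, and J. C. S. Lui. 2025. Asynchronous multi-agent bandits: Fully distributed vs. leader-coordinated algorithms. *Proc. ACM Meas. Anal. Comput. Syst.* 9(1), Article 3.

[2] Y.-Z. J. Chen, L. Yang, X. Wang, X. Liu, M. Hajiesmaili, J. C. S. Lui, and D. Towsley. 2023. On-demand communication for asynchronous multi-agent bandits. *AISTATS*.

[3] L. Yang, X. Wang, M. Hajiesmaili, L. Zhang, J. C. S. Lui, and D. Towsley. 2023. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.

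[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. 2020. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.

[5] Y. Wang, J. Hu, X. Chen, and L. Wang. 2020. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.

[6] X. Ren, T. Jin, and P. Xu. 2024. Optimal batched linear bandits. arXiv:2406.04137.

[7] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. 2019. Batched multi-armed bandits problem. *NeurIPS*.

[8] N. Karpov and Q. Zhang. 2024. Communication-efficient collaborative regret minimization in multi-armed bandits. *AAAI*.

[9] C. Tao, Q. Zhang, and Y. Zhou. 2019. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. *FOCS*.

[10] A. Tuynman and R. Degenne. 2025. The batch complexity of bandit pure exploration. arXiv:2502.01425.

[11] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

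[12] Z. Karnin. 2016. Verification based solution for structured MAB problems. *NeurIPS*.

[13] T. Jin, P. Xu, X. Xiao, and Q. Gu. 2021. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.

[14] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.

[15] G. Cormode, S. Muthukrishnan, and K. Yi. 2011. Algorithms for distributed functional monitoring. *ACM Trans. Algorithms* 7(2).

[16] C. Rago, P. Willett, and Y. Bar-Shalom. 1996. Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Trans. Aerosp. Electron. Syst.* 32(2).

[17] N. Abramson. 1970. The ALOHA system: Another alternative for computer communications. *AFIPS Fall Joint Computer Conference*.

[18] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

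[19] T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

## A DEFERRED PROOFS FOR THE SHARED-EXPLORATION ALGORITHM

### A.1 Proof of Lemma 1

**Part (a).** The probability bound is Hoeffding's inequality, applied conditionally on the quotas. In a valid phase, (1) cannot remove arm 1. Every radius is at most $\sqrt{2L/n}$, so (1) removes $k$ whenever $4\sqrt{2L/n}<\Delta_k$.

**Second moments.** Suppose $s$ arms each have at least $q$ samples, and let $D$ be the largest absolute estimation error. Integrating $\mathbb P(D^2>x)\le\min\{1,2se^{-2qx}\}$ gives
$$\mathbb ED^2\le\log(2es)/(2q).\tag{13}$$
The mean of the empirically best arm falls short of the best mean by at most $2D$.

A group has at most $4L$ arms, so its winner's shortfall has second moment $O(\log L/n)\le r/n$. If there are several groups, then $b\ge L\ge\log K$, and the final selection has shortfall with second moment $O(1/n)$. The gap $\Delta_a$ is at most the shortfall in arm 1's group plus the final shortfall.

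Let $Z_k=\hat\Delta_k-\Delta_k$. Given $a$, it has mean $-\Delta_a$ and variance at most $1/(2n)$. So both $\mathbb E\Delta_a^2$ and $\mathbb EZ_k^2$ are $O(\log L/n)$, and
$$\mathbb E\Delta_a^2\le r/n,\qquad\mathbb EZ_k^2\le r/n.\tag{14}$$
We also use the elementary bounds
$$\min\{n\Delta_k,1/\Delta_k\}\le\phi_k(n),\qquad\sqrt{rn}\le n\Delta_k+L\phi_k(n).\tag{15}$$
The second holds because $\sqrt{rn}$ is at most both $L\sqrt n$ and $n\Delta_k+r/\Delta_k$.

**Part (b).** The two calls with quota $n$, and the base quota $n$ in Step 3, cost $O(n\sum_{k\in\mathcal A}\Delta_k)$. Three costs remain.

*The winners.* The winner of a group $G$ has expected gap at most $\min_{k\in G}\Delta_k+\sqrt{r/n}$. Since $|G|\ge b$, the call on the winners costs at most $4n\sum_{k\in\mathcal A}\Delta_k+4|\mathcal A|\sqrt{rn}$. Now use $|\mathcal A|\le2(|\mathcal A|-1)$ and (15).

*The extra quota of $a$.* Let $k^*$ be the best arm in $\mathcal A\setminus\{1\}$. Since $\Delta_a\le\Delta_a^2/\Delta_{k^*}$, (14) gives
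$$\mathbb E\Delta_a\le\min\{\sqrt{r/n},\ r/(n\Delta_{k^*})\}\le(r/n)\,\phi_{k^*}(n).$$
The extra quota $300Ln/r$ therefore costs $O(L\phi_{k^*}(n))$.

*The extra quota of a suboptimal $k\ne a$.* It never exceeds $300Ln/r$, and it is at most $1200L/\Delta_k^2$ when $|Z_k|\le\Delta_k/2$. By (14), that condition fails with probability at most $4r/(n\Delta_k^2)$. The expected extra quota is thus $O(L\min\{n,\Delta_k^{-2}\})$, which costs $O(L\phi_k(n))$ by (15).

**Part (c).** Suppose $n\Delta_k^2\ge4r$, $\Delta_a\le\Delta_k/2$ and $|Z_k|\le\Delta_k/2$. Then $\sqrt{r/n}\le\hat\Delta_k\le3\Delta_k/2$. It follows that $q_a\ge q_k$ and $\rho_k^2\le0.015\Delta_k^2$, so $\rho_a\le\rho_k<\Delta_k/8$. Since $\mu_a-\mu_k\ge\Delta_k/2$, a valid phase removes $k$.

By (14), the probability in (c) is therefore at most $\min\{1,8r/(n\Delta_k^2)\}$. This bound is trivial when $n\Delta_k^2<4r$, so it always holds. Multiply by $rn\Delta_k$ and use $r^2=L$ and (15). ∎

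### A.2 Proof of Lemma 2

If $\delta<2^{-\lceil L\rceil}$, then $U>4^L>MT\ge N$ and there is nothing to prove. Otherwise choose $k,\sigma$ with $\mathbb E[\sigma Y_k]=\delta$, and a grid point $d\in(\delta/2,\delta]$. Write $\Lambda=\Lambda_{k,\sigma,d}$.

**Step 1. Bound the bias of a majority.** Let $w=2j+1$, and let $\beta$ be the mean of the majority of $w$ independent signs of mean $\delta$. Differentiating the binomial tail gives
$$\beta=a_w\int_0^\delta(1-z^2)^j\,dz,\qquad a_w=w\binom{2j}j4^{-j}\in\big[\sqrt{w/2},\sqrt w\big].$$
For $z\le1/\sqrt w$ the integrand is at least $1-jz^2\ge1/2$. Hence
$$\tfrac13\min\{1,\delta\sqrt w\}\le\beta\le\delta\sqrt w.\tag{16}$$

**Step 2. Bound the evidence in one block.** For a block of width $w$, the signed vote $\sigma s$ equals $\pm1$ with probability $p_\pm=2^{-g}(1\pm\beta)^g$. With $u=u(w,d)$, (16) gives
$$\frac{p_+-p_-}{p_++p_-}=\tanh(g\operatorname{artanh}\beta)\ge\tfrac34\min\{1,g\beta\}\ge4u.$$
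Since $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$,
$$\mathbb E(1+\sigma su)^{-1}\le1-2u^2(p_++p_-)\le e^{-\psi},\qquad\psi:=2u^2p_+.\tag{17}$$

Put $x=w\delta^2$, so that $2u^2\ge2^{-9}\min\{1,g^2x\}$. Also $p_+\ge(1+\beta)^g/(2L)$. There are three ranges of $x$.

- If $x\le1$, then $(1+\beta)^g\ge1+\binom g2\beta^2\ge1+g^2x/36$.
- If $1<x\le g$, then $(1+\beta)^g\ge(4/3)^g\ge g^2x$.
- If $x>g$, Hoeffding's inequality gives $p_+\ge1-ge^{-g/2}\ge1/2$.

With $c_0=2^{-16}$, a block of length $\ell=gw$ therefore has
$$\psi\ge\begin{cases}c_0\,g\ell\delta^2/L,&\ell\le g^2/\delta^2,\\ c_0,&\ell>g^2/\delta^2.\end{cases}\tag{18}$$

**Step 3. Add up the evidence.** Fix $y\ge1$, and imagine that the bookkeeper never stops the watch. The schedule then determines when every sweep and block is completed. If at most $yU$ sweeps are completed by slot $T$, then $\mathbb P(N>yU)=0$. Otherwise let $t^*$ be the last slot by whose end at most $yU$ sweeps are complete. More than $yU-M$ are complete at that time. We show that the blocks completed by $t^*$ satisfy
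$$\sum\psi\ge4\log L+2\log y.\tag{19}$$

Let $w_m$ be agent $m$'s first width in this watch. If $w_m>1$, the agent completed a block of width $w_m/3$ in an earlier watch. Each earlier watch has $N_i\le n_{i+1}$, so together they contain at most $2n$ sweeps. Thus
$$\sum_mgw_m\le gM+6n\le7gn.\tag{20}$$
Let $\ell_m$ be the total length of the blocks that $m$ completes in this watch by $t^*$. Its unfinished block has length at most $\max\{gw_m,3\ell_m\}$. Hence $yU-M\le4\sum_m\ell_m+7gn$, which gives $\sum_m\ell_m\ge yU/8$.

Let $\lambda=\sqrt y\,UL^{-1/4}$, and note that $c_0B=64$.

*Case 1: every completed block has length at most $\lambda$.* In the first line of (18), use $\delta^2/L\ge B/U$. In the second, use $1\ge\ell/\lambda$ and $L^{1/4}\ge Bg$. Both give $\psi\ge64g\ell/(\sqrt y\,U)$. Thus $\sum\psi\ge8g\sqrt y$, which implies (19).

*Case 2: some agent completes a longer block.* The number $UL^{-3/8}$ exceeds both $7gn$ and $g^2/\delta^2$. By (20), that agent has completed, in this watch, $B$ blocks of every length $g3^j$ in $(UL^{-3/8},\lambda]$. There are at least $\log_3(\sqrt y\,L^{1/8})-1\ge\frac1{10}\log(Ly)$ such lengths. Each of these blocks has $\psi\ge c_0$, so $\sum\psi\ge6.4\log(Ly)$. This again implies (19).

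**Step 4. Conclude.** If $N>yU$, then $\Lambda<L^3$ at the end of slot $t^*$. The blocks are independent. By Markov's inequality, (17) and (19),
$$\mathbb P(N>yU)\le L^3\,\mathbb E\Lambda^{-1}\le L^{-1}y^{-2}.$$
Integrating over $y\ge1$ proves the lemma. ∎

### A.3 Proof of Lemma 3

**Watches stopped by a product.** Condition on the start of a watch with $1\in\mathcal A$, and again imagine that it is never stopped. Consider its first $\lfloor L^{-4}\delta^{-2}\rfloor$ sweeps in order of completion, and fix $k\ne o$. Each $Y_k$ has relative entropy at most $\delta^2$ from a fair sign. By Pinsker's inequality, these signs are within total variation $L^{-2}$ of independent fair signs.

Under fair signs the votes on $k$ are independent and symmetric, so each $\Lambda_{k,\sigma,d}$ is a nonnegative martingale started at $1$. There are at most $4L$ such products for arm $k$. By Ville's inequality and a union bound, a product stops the watch prematurely with probability at most $K(L^{-2}+4L\cdot L^{-3})\le5/L$. Over at most $L$ watches, this happens at most $5$ times in expectation.

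**Watches stopped by the message count.** Call a block *faint* if its watch has $1\in\mathcal A$ and $g\delta\sqrt w\le1$. Every block completed in a premature watch is faint, since $gw\le L^{-4}\delta^{-2}$. By the upper bound in (16), a faint block produces a message with probability at most $K\cdot2\cdot2^{-g}e\le6K/L$.

Whether a started block is completed depends only on the schedule and on blocks that finish earlier. It does not depend on the block's own samples. Widths of completed blocks are at most $T$, so each agent completes at most $B(1+\log_3T)\le2BL$ blocks in the whole run. Faint blocks therefore produce at most $12BKM$ messages in expectation.

Each watch stopped prematurely by the message count uses at least $M$ of these messages. The expected number of such watches is at most $12BK$. ∎

## B PROOF FOR THE LEADER-COORDINATED ALGORITHM

We prove Theorem 5. If (7) fails, Theorem 4 applies, so assume (7).

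**Step 1. Bound the probability of a wrong announcement.** Condition on the warm-up of an eligible agent with $a\ne1$. If $\mu_a\le\hat\mu_a-2\xi$, its test passes with probability at most $e^{-2L}$, by Hoeffding's inequality for arm $a$. Otherwise $\mu_1>\hat\mu_a-2\xi>\hat\mu_1+\xi$, and the Chernoff bound for arm 1 gives probability at most $e^{-L}$. Wrong announcements thus contribute at most $Me^{-L}\cdot MT\le M$ to the regret.

**Step 2. Control the estimates.** The divergences in the test lie in $[50\xi^2,\log(1/\xi)]$. The lower bound is Pinsker's inequality, and the upper bound uses $\mathrm{kl}(x,y)\le\log\frac1{1-y}$ for $x\le y$. So a test pulls each arm at least $L^{0.9}$ times and lasts at most $\ell=K\lceil L^{1.2}\rceil$ active rounds.

Draw all warm-up and test samples in advance. Let $\mathcal E$ be the event that every warm-up mean and every test mean is within $\xi/2$ of the truth. Then $\mathbb P(\mathcal E^c)\le4KMe^{-L^{0.7}/2}$. On $\mathcal E$:

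- an eligible agent has $a=1$, and exists only if $\Delta_2\ge7\xi$;
- every completed test passes;
- if $\Delta_2\ge9\xi$, every agent is eligible after its warm-up.

On $\mathcal E$, a test has regret at most
$$\Gamma=\sum_{k>1}\Delta_k\Big\lceil\frac L{\mathrm{kl}(\mu_k+2\xi,\mu_1-3\xi)}\Big\rceil,$$
where we set $\Gamma=0$ if $\Delta_2<7\xi$. Pinsker's inequality gives $\Gamma=O(LH)$.

**Step 3. Show that the volunteer is unique.** Let $W=\lceil L^{1.35}\rceil$. Call an agent's active round in slot $t\le\tau-W$ *slow* if the agent has fewer than $\ell$ active rounds in $[t,t+W)$. In any $W$ consecutive slots, only an agent's last $\ell$ active rounds can be slow. Let $\mathcal F$ be the union of three events.

- Some slow round is marked. This has probability at most $pM\ell\lceil\tau/W\rceil=O(L^{-0.12})$.
- Two marked rounds in $[1,\tau]$ are fewer than $W$ slots apart. This has probability at most $p^2M^2\tau W=O(L^{-0.11})$.
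- No round in $[1,\tau-W]$ that follows its agent's warm-up is marked. There are at least $\tau-W-MKn_0\ge\tau/2$ such rounds, so this has probability at most $e^{-L^{0.01}/2}$.

Thus $\mathbb P(\mathcal F)=O(L^{-0.11})$. On $\mathcal E\setminus\mathcal F$, once a test starts, it ends in an announcement or slot $\tau$ is reached before another round is marked. So at most one test starts. If also $\Delta_2\ge9\xi$, exactly one announcement occurs by slot $\tau$.

**Step 4. Add up the costs.** The warm-ups cost at most $MKn_0=O(L^{0.92})$. A warm-up selects $k>1$ with probability at most $e^{-n_0\Delta_k^2}\le1/(n_0\Delta_k^2)$. Default play therefore costs at most $M\tau H/n_0=O(L^{0.61}H)$. The tests cost at most
$$\Gamma\big(1+M\,\mathbb P(\mathcal F)\big)+M\tau\,\mathbb P(\mathcal E^c)=\Gamma+O(L^{0.9}H).$$
Announcements use at most $M-1+M^2\,\mathbb P(\mathcal F\cup\mathcal E^c)=M-1+O(L^{-0.09})$ messages in expectation.

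Adding the fallback costs from Theorem 4 proves (3) and (4). If $\Delta_2\ge9\xi$, the fallback has probability $O(L^{-0.11})$. Conditionally on it, Theorem 4 gives regret $O(LH)$ and $O(M)$ messages. This proves the two refined bounds. The limits follow because $L/\log T\to1$ and $\xi\to0$. ∎

## C PROOF FOR THE SYNCHRONOUS MODEL

We prove Proposition 8.

**Algorithm.** Choose $M'=\lceil ML^{-1/3}\rceil$ explorers, including the bookkeeper. In phase $i=0,1,\dots$, each explorer pulls each candidate $2^i$ times and reports. The bookkeeper applies (1) with all quotas equal to $n_i=2^iM'$. Everyone commits once a single candidate remains.

Let $P_i$ be the set of surviving candidates whose empirical mean in phase $i$ is within $2\sqrt{2\log L/n_i}$ of the largest. The bookkeeper keeps a shortlist $S$, initially all arms. After phase $i$ it replaces $S$ by $S\cap P_i$, or by $P_i$ if that intersection is empty. The other agents, the followers, all play one arm $f$. This arm is drawn uniformly from $S$, and is redrawn and broadcast whenever it leaves $S$.

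**Communication.** There are at most $2L$ phases, so the explorers exchange $O(M'L)=O(ML^{2/3})$ messages. By Hoeffding's inequality and $K\le L$, arm 1 lies in every $P_i$ except with probability $4L^{-2}$. In that exceptional case there are at most $2L$ redraws.

Otherwise the successive shortlists $S_i$ are nested. Given the explorers' data, $f$ stays uniform on the current shortlist. The expected number of redraws is then $\sum_i(1-|S_{i+1}|/|S_i|)\le\log K$. The broadcasts thus cost $O(M\log K)=O(ML^{2/3})$ messages.

**Regret.** As in §3.2.1, play after an invalid phase contributes $O(1)$. While phases are valid, arm $k$ is a candidate only in phases with $n_i\le\max\{M',64L/\Delta_k^2\}$. The explorers therefore have regret $O(LH+KM)$. The followers pay at most $KM$ in phase 0.

Let $\mathcal A_i$ be the candidate set of phase $i$. In phase $i+1$ the followers make at most $2L^{1/3}n_i|\mathcal A_i|$ pulls of an arm in $P_i$. Given the start of phase $i$ with $1\in\mathcal A_i$, (13) shows that this arm has expected gap $O(\sqrt{\log L/n_i})$. Summing over the phases $i$ whose predecessors are all valid, the followers' remaining regret is at most
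$$O\big(L^{1/3}\sqrt{\log L}\big)\,\mathbb E\sum_i|\mathcal A_i|\sqrt{n_i}=O(\sqrt L)\sum_{k>1}\Big(\sqrt M+\frac{\sqrt L}{\Delta_k}\Big)=O(KM+LH),$$
where the last step uses $L\le M$. ∎
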